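\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{step}{Step}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\prj}{\mathrm{Proj}}
\newcommand{\diag}{\mathrm{diag}}

\title{The Price of Adaptivity in Smoothed Learning\\ of Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the parameters of a mixture of $k$ Gaussians in $\R^n$ takes exponentially many
samples in the worst case. Ge, Huang and Kakade showed that polynomial time suffices when
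$n\ge\Omega(k^2)$ and the parameters are perturbed by random noise of size $\rho$. Their
theorem holds even if the adversary resets the diagonals of the covariance matrices after
seeing the noise. We ask how much further the adversary can be allowed to react.

We let the adversary place the components one at a time. Knowing the earlier noise, it may
move the next component by up to $B$ times the norm of the noise. That component then
receives its own independent perturbation. We prove that $k^{\Omega(\log B)}$ samples are
now necessary, however large the dimension, and even for zero-mean mixtures. We match this
with an algorithm that runs in time $\poly(n,1/\rho)\,k^{O(\log B)}$ when
$n\ge\Omega(k^2)$. Thus, when $n$ and $1/\rho$ are polynomial in $k$, the polynomial
guarantee survives exactly when $B$ is bounded. With no limit on the moves, the complexity
is $(1/\rho)^{\Theta(\log k)}$.

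The lower bound comes from a tree of extrapolations in which later components cancel the
noise of earlier ones. The upper bound rests on a way of bounding smallest singular values
that does not need the columns to be independent.
\end{abstract}

\section{Introduction}

In a mixture of $k$ Gaussians, each sample comes from one of $k$ unknown Gaussian
distributions on $\R^n$, and the task is to recover their weights, means and covariance
matrices. For fixed $k$ this can be done in polynomial time \citep{BS10,MV10}. For growing
$k$ it cannot: \citet{MV10} constructed two mixtures with different parameters whose
statistical distance is exponentially small in $k$.

Smoothed analysis \citep{ST04} explains why such examples are fragile. An adversary chooses
the parameters, and nature adds a little noise to them. In high dimensions the resulting
mixture can be learned in polynomial time when the components are spherical or
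axis-aligned \citep{HK13,BCMV14,ABGRV14}. \citet{GHK15} proved the same for general
covariance matrices, provided $n\ge\Omega(k^2)$.

Their model has an unusual feature. To keep the covariance matrices positive semidefinite,
it lets the adversary choose the diagonal entries \emph{after} it has seen the noise. They
point out that this strengthens the adversary. All other entries, however, are fixed before
any noise is drawn. This rules out, for example, a population in which each new group
arises from existing groups and then undergoes random change of its own. In several online
problems, an adversary that reacts to past noise is hardly stronger than one that does not
\citep{HRS21}. One might expect the same here, since every component still receives
$\Omega(n^2)$ fresh random numbers that the adversary can neither predict nor alter.

\medskip
\noindent{\bf Question:} {\sl If every component receives fresh noise, how strongly can the
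adversary react to earlier noise before polynomial learnability is lost?}

\paragraph{Our Results}
We answer this up to constants in the exponent. The adversary fixes a starting mixture, and
the components are perturbed in order. Just before a component is perturbed, the adversary
may move it by at most $B$ times the typical norm of the noise. We call $B$ the \emph{gain}.
Gain $0$ is the model of \citet{GHK15}, and gain $1/\rho$ lets the adversary put each
component anywhere. Our main result is a lower bound for all algorithms.

\begin{theorem}[informal statement of Theorem~\ref{thm:lower}]
Let $n\ge k$ and $\rho\le n^{-1.01}$. Against an adversary with gain $B\le1/\rho$, learning a
smoothed mixture of $k$ Gaussians to constant accuracy requires $k^{\Omega(\log B)}$
samples. This holds for general and for zero-mean mixtures, with all weights $\Omega(1/k)$.
\end{theorem}

So when $n$ and $1/\rho$ are polynomial in $k$, any unbounded gain rules out a polynomial
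guarantee, however slowly it grows. The bound is optimal in the whole range of dimensions
considered by \citet{GHK15}.

\begin{theorem}[informal statement of Theorem~\ref{thm:upper}]
Let $n\ge\Omega(k^2)$. Against an adversary with gain $B\ge2$, a smoothed mixture of $k$
Gaussians can be learned with time and samples $k^{O(\log B)}$ times a fixed polynomial in
the other parameters.
\end{theorem}

In particular, the theorems of \citet{GHK15} extend to every bounded gain. An unrestricted
adversary forces $(1/\rho)^{\Theta(\log k)}$ samples. For $\rho=1/\poly(k)$ this is
quasi-polynomial, strictly between the usual smoothed bound and the worst-case bound.

\paragraph{Earlier work}
Superpolynomial sample lower bounds for randomly placed components were proved by
\citet{ABGRV14} in fixed dimension and by \citet{RV17} in dimension $O(\log k)$. In both,
the components are hard to tell apart because the space is crowded. Our components may live
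in arbitrarily high dimension. \citet{CGZ16} give a polynomial lower bound for smoothed
spherical mixtures. We know of no earlier superpolynomial sample lower bound in dimension
$k^{\Omega(1)}$ for mixtures in which every component receives fresh noise of inverse
polynomial size.

On the algorithmic side, \citet{GKS20} and \citet{BHKX22} allow many more zero-mean
components than \citet{GHK15}. For smoothed instances, though, they need exponentially
accurate moments. The closest work on dependent noise is that of \citet{ADMPSV18}, who prove
polynomial bounds for tensor decomposition when each coordinate stays unpredictable given
\emph{all the others}. Our lower bound shows that unpredictability given the \emph{earlier}
components is not enough. The idea of an adaptive smoothed adversary comes from the online
setting \citep{HRS21}. The coupling used there costs a factor equal to the ratio between the
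adversary's density and the uniform one. Here that ratio is exponential in $n^2$.

\paragraph{Organization}
Section~\ref{sec:notations} fixes notation, and Section~\ref{sec:main} defines the model and
states the theorems. Section~\ref{sec:outline} outlines the lower bound construction, which
Section~\ref{sec:implement} carries out. Section~\ref{sec:alg} outlines the matching
algorithm. Appendix~\ref{app:deriv} proves an estimate on Gaussian densities, and
Appendices~\ref{app:regular} to~\ref{app:stability} analyze the algorithm.

\section{Notations}
\label{sec:notations}

\paragraph{Vectors and Matrices}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius
norm, and $\|\cdot\|_*$ for the sum of the singular values. An $m\times t$ matrix with
$t\le m$ has $t$ singular values $\sigma_1\ge\dots\ge\sigma_t=\sigma_{\min}$. The orthogonal
projection onto a subspace $V$ is $\prj_V$. Logarithms written $\log$ are to base $2$.

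\paragraph{Gaussians}
The parameter of a Gaussian is a pair $\theta=(\mu,\Sigma)$, with norm
$\|\theta\|^2=\|\mu\|^2+\|\Sigma\|_F^2$. Its density is $p_\theta$. A mixture
$\mc G=\{(\omega_i,\theta_i)\}_{i\in[k]}$ has density $p_{\mc G}=\sum_i\omega_ip_{\theta_i}$.
Its \emph{mixing measure} puts mass $\omega_i$ at $\theta_i$. We write $W_1$ for the
Wasserstein distance between mixing measures and $\|\cdot\|_1$ for the norm of $L^1(\R^n)$.

\paragraph{Derivatives}
For a smooth function $G$ and a subspace $V$, let $[G]_{V,d}$ be the vector that lists all
entries of the derivative tensors of $G|_V$ at the origin, of orders $0,\dots,d$, in an
orthonormal basis of $V$. If $G$ is a moment generating function, these are the moments of
the projection onto $V$.

\section{Main results}
\label{sec:main}

\subsection{Smoothed Analysis with an Adaptive Adversary}

We use the same notion of learning and the same noise as \citet{GHK15}. An estimate has
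\emph{accuracy} $\epsilon$ if, after permuting its components, every weight, mean and
covariance matrix is within $\epsilon$ of the true one. A \emph{$\rho$-noise} is a pair
$\xi=(\delta,\Delta)$, where $\Delta$ is symmetric with zero diagonal, and the entries of
$\delta$ and those of $\Delta$ above the diagonal are independent $\mc N(0,\rho^2)$. We have
$\E\|\xi\|^2=(\rho n)^2$, and Gaussian concentration gives
\begin{equation}\label{eq:noise}
\Pr\big[\|\xi\|>2\rho n\big]\le e^{-n^2/4}.
\end{equation}

\begin{definition}[$\rho$-smooth mixture with gain $B$]\label{def:model}
For $\rho<1/n$ and $B\ge0$, the mixture
$\wt{\mc G}=\{(\omega_i,\wt\mu^{(i)},\wt\Sigma^{(i)})\}_{i\in[k]}$ is produced as follows.
\begin{enumerate}
\item The adversary fixes weights $\omega_i$ and starting parameters
$\theta_i=(\mu^{(i)},\Sigma^{(i)})$ with $\|\mu^{(i)}\|\le\frac12$ and
$0\preceq\Sigma^{(i)}\preceq\frac12I$.
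\item For $i=1,\dots,k$, the adversary sees $\xi_1,\dots,\xi_{i-1}$ and chooses a move $u_i$
with $\|u_i\|\le B\rho n$. Then an independent $\rho$-noise $\xi_i$ is drawn, and
$\wt\theta_i=\theta_i+u_i+\xi_i$.
\item The adversary may overwrite the diagonals of all the covariance matrices.
\end{enumerate}
The mixture is \emph{valid} if all means have norm at most $1$ and all covariance matrices
are positive semidefinite with diagonal entries at most $1$. In the \emph{zero-mean} model
the mean parts of $\theta_i$, $u_i$ and $\xi_i$ are zero.
\end{definition}

The algorithm receives independent samples from $\wt{\mc G}$. It \emph{fails} if
$\wt{\mc G}$ is valid and the output is not as accurate as required. Probabilities are over
the noise, the samples and the algorithm's coins.

\begin{theorem}[Main theorem]\label{thm:lower}
For every $\alpha\in(0,1]$ there are constants $c,C_0>0$ with the following property. Let
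$n\ge k\ge C_0$, $\rho\le n^{-1-\alpha}$ and $C_0\le B\le1/\rho$. In either the general or
the zero-mean model, suppose an algorithm uses $N$ samples and fails with probability at
most $1/3$ against every adversary with gain $B$ and weights at least $1/(100k)$.
\begin{enumerate}
\item[(a)] If its goal is accuracy $1/5$, then $N\ge k^{c\log B}$.
\item[(b)] If its goal is to estimate the mixing measure within $W_1$ distance $1/(250q)$,
for an integer $1\le q\le\sqrt k-1$, then $N\ge c\min\{2^q,\,k^{c\log B}\}$.
\end{enumerate}
The adversaries in the proof do not overwrite the diagonals.
\end{theorem}

Part (b) shows that the difficulty goes beyond separating the weights of two nearby
components. Even a coarse picture of where the mass lies is out of reach.

\begin{theorem}[Matching upper bound]\label{thm:upper}
There is a constant $C_1$ with the following property. Let $k\ge2$, $n\ge C_1k^2$,
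$\rho<1/n$, $B\ge2$ and $\epsilon\le1$. In both models there is an algorithm that achieves
accuracy $\epsilon$, with failure probability $O(1/n)$, against every adversary with gain $B$
and weights at least $\omega_o$. The number of samples and of arithmetic operations is at
most
\[
\poly(n,1/\rho,1/\omega_o,1/\epsilon)\cdot k^{O(\log B)}.
\]
\end{theorem}

For $B=1/\rho$ we have $k^{\log B}=(1/\rho)^{\log k}$, which absorbs the factor
$\poly(n,1/\rho)$. So against an unrestricted adversary the two theorems match for all
$n\ge C_1k^2$ and $\rho\le n^{-1-\alpha}$.

\subsection{Effect of Adaptivity on the Moment Structure}
\label{sec:chain}

The algorithm of \citet{GHK15} recovers the unfolded moment
$X_4=\sum_i\omega_i\,\mathrm{vec}(\wt\Sigma^{(i)})^{\otimes2}$ and uses it for whitening. This
requires the covariance matrices to be robustly linearly independent. Gain $4$ already
destroys that property. In the zero-mean model, start every component at $I/4$, and take
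$u_1=0$, $u_2=2\xi_1$, and $u_{i+1}=-2\xi_i$ for $i\ge2$. By \eqref{eq:noise} these moves are
allowed with high probability, and
\[
-\wt\Sigma^{(1)}+\sum_{i=2}^k2^{1-i}\,\wt\Sigma^{(i)}=2^{1-k}\big(\Delta_k-I/4\big).
\]
Hence $\sigma_k(X_4)=O(n4^{-k})$. Theorem~\ref{thm:upper} says that this mixture can still be
learned in polynomial time, so it needs a different algorithm.

The example cancels only the terms that are linear in the noise. For a lower bound against
all algorithms, the higher-order terms must be cancelled too. Each component then needs
several successors, and the chain becomes a tree. The depth of this tree is the source of
the $\log k$ in the bound $k^{\log B}=B^{\log k}$.

\section{Outline of the Lower Bound Construction}
\label{sec:outline}

The adversary imitates one \emph{unperturbed} Gaussian by a signed combination of perturbed
ones. The coefficients will not depend on the noise. This matters because the weights must
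be fixed in advance.

\begin{step}
Extrapolation: cancel the noise of one component.\\
Once the noise is known, draw the line from the intended parameter through the perturbed
one. Express the intended density through the perturbed density and the densities at a few
points much farther along the line. The far points get small coefficients.
\end{step}

\begin{step}
Recursion: cancel the noise of the corrections.\\
Aim a new component at each far point. These components are perturbed too, so repeat Step 1
for each of them. Stop when the coefficient becomes negligible.
\end{step}

\begin{step}
Splitting: pass from signed combinations to mixtures.\\
Take two close worst-case mixtures, imitate each of their components, and subtract. The
positive and negative parts of the result give two smoothed mixtures that are still close.
\end{step}

Step 1 is Richardson extrapolation \citep{RG27}, and splitting by sign is a standard device
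\citep[see][]{ABGRV14}. Two choices make the bound tight. First, the far points lie at
widely different scales, so their coefficients decay fast enough for the tree to branch at a
constant rate in effect. Second, each far point is a convex combination of the current point
and an amplified noise, so the moves do not grow with the depth.

\section{Implementing the Steps of the Construction}
\label{sec:implement}

\paragraph{Step 1: Extrapolation.}
We need a bound on the derivatives of the density that is free of the dimension. It is
proved in Appendix~\ref{app:deriv}.

\begin{lemma}\label{lem:deriv}
If $\theta=(\mu,\Sigma)$ has $\Sigma\succeq I/8$, then for every direction $h$ and every
$j\ge1$,
\[
\Big\|\frac{d^j}{ds^j}\,p_{\theta+sh}\Big|_{s=0}\Big\|_1\le j!\,(44\|h\|)^j .
\]
\end{lemma}

Fix an integer $\ell\ge20$. Define nodes $s_0,\dots,s_\ell$ and their Lagrange coefficients
at the point $0$ by
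\[
s_0=8^{-\ell},\qquad s_j=2^{1+\ell/j^2}s_{j-1},\qquad
b_j=\prod_{i\ne j}\frac{s_i}{s_i-s_j}.
\]
Since $1+\pi^2/6<3$, all nodes lie in $(0,1]$. Suppose the covariance of $\theta+sh$ is at
least $I/8$ for all $s\in[0,1]$. Integrate $p_{\theta+sh}$ against a function bounded by $1$,
and apply the remainder formula for polynomial interpolation in $s$. With
Lemma~\ref{lem:deriv} this gives
\begin{equation}\label{eq:extrapolate}
\Big\|p_\theta-\sum_{j=0}^{\ell}b_j\,p_{\theta+s_jh}\Big\|_1\le(44\|h\|)^{\ell+1}.
\end{equation}

\begin{lemma}[Decay of the coefficients]\label{lem:decay}
For $1\le j\le\ell$ we have $|b_j|\le(j+1)^{-\ell/2}$.
\end{lemma}

\begin{proof}
Consecutive nodes have ratio at least $2$, and $\prod_{i\ge1}(1-2^{-i})^{-2}<13$. Therefore
$|b_j|\le13\prod_{i<j}(s_i/s_j)$. Moreover,
\[
\prod_{i=0}^{j-1}\frac{s_j}{s_i}=\prod_{i=1}^j\Big(\frac{s_i}{s_{i-1}}\Big)^{i}
\ge2^{\ell(1+1/2+\dots+1/j)}\ge(j+1)^{\ell\ln2}.
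\]
The lemma follows because $2^{\ell(\ln2-1/2)}>13$ for $\ell\ge20$.
\end{proof}

\paragraph{Step 2: Recursion.}
The next lemma is deterministic. It uses nothing about the noise except its norm.

\begin{lemma}[Imitating an unperturbed Gaussian]\label{lem:imitate}
Let $K\ge3$ and suppose that $R:=2\cdot8^\ell\rho n\le1/8$. There are a rooted tree $\mc T$
with at most $K$ vertices and numbers $(c_w)_{w\in\mc T}$, depending only on $\ell$ and $K$,
such that
\[
|c_{\rm root}-1|\le0.001,\qquad\sum_{w\ne{\rm root}}|c_w|\le0.002 .
\]
There are also moves $u_w$, each a fixed linear combination of the noises at the proper
ancestors of $w$, with the following property. Let $\theta$ have covariance at least $I/4$,
and put $\wt\theta_w=\theta+u_w+\xi_w$. If all $\|\xi_w\|\le2\rho n$, then $\|u_w\|\le R$,
$\|\wt\theta_w-\theta\|\le R$, and
\[
\Big\|p_\theta-\sum_{w\in\mc T}c_w\,p_{\wt\theta_w}\Big\|_1
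\le\zeta:=3(3/K)^{\ell/4-1}+2(88R)^{\ell+1}.
\]
\end{lemma}

\begin{proof}
For a finite word $w=j_1\cdots j_d$ over the alphabet $\{1,\dots,\ell\}$, put
$b_w=b_{j_1}\cdots b_{j_d}$. The empty word has $b_\emptyset=1$. Lemma~\ref{lem:decay} gives
$\sum_{j\ge1}|b_j|^{4/\ell}\le\pi^2/6-1<2/3$ and
$\sum_{j\ge1}|b_j|\le\sum_{j\ge2}j^{-10}<1/1001$. Summing geometric series,
\begin{equation}\label{eq:words}
\sum_w|b_w|^{4/\ell}\le3,\qquad\sum_{w\ne\emptyset}|b_w|\le0.001 .
\end{equation}
Also $|b_0-1|\le0.001$, since $b_0+\dots+b_\ell=1$.

Let $\tau=(3/K)^{\ell/4}$ and $\mc T=\{w:|b_w|\ge\tau\}$. This set contains the empty word,
which is the root, and is closed under taking prefixes. By \eqref{eq:words},
\begin{equation}\label{eq:prune}
|\mc T|\le3\tau^{-4/\ell}=K,\qquad
\sum_{w\notin\mc T}|b_w|\le3\tau^{1-4/\ell}=3(3/K)^{\ell/4-1}.
\end{equation}
The numbers $c_w=b_0b_w$ satisfy the stated bounds.

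Define target offsets $v_w$ and moves $u_w$, for $w\in\mc T$ and $1\le j\le\ell$, by
\[
v_\emptyset=0,\qquad u_w=(1-s_0)\,v_w,\qquad v_{wj}=(1-s_j)\,v_w+s_j\,8^\ell\xi_w .
\]
Since $\|8^\ell\xi_w\|\le R$, induction and convexity give $\|v_w\|\le R$ throughout. Put
$h_w=8^\ell\xi_w-v_w$, so that $\|h_w\|\le2R$. The segment $\theta+v_w+sh_w$, $s\in[0,1]$,
stays within distance $R$ of $\theta$, so its covariances are at least $I/8$. At $s=s_0$ it
passes through $\wt\theta_w$, and at $s=s_j$ through $\theta+v_{wj}$. By
\eqref{eq:extrapolate},
\[
p_{\theta+v_w}=b_0\,p_{\wt\theta_w}+\sum_{j=1}^\ell b_j\,p_{\theta+v_{wj}}+e_w,
\qquad\|e_w\|_1\le(88R)^{\ell+1}.
\]
Multiply by $b_w$ and sum over $w\in\mc T$. For every $w\in\mc T$ other than the root, the
term $b_wp_{\theta+v_w}$ appears on both sides. What remains is
\[
p_\theta-\sum_{w\in\mc T}c_wp_{\wt\theta_w}
=\sum_{w\in\mc T,\ wj\notin\mc T}b_{wj}\,p_{\theta+v_{wj}}+\sum_{w\in\mc T}b_we_w .
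\]
By \eqref{eq:words} and \eqref{eq:prune}, the right side has norm at most $\zeta$.
\end{proof}

In the setting of Theorem~\ref{thm:lower} we take
\[
\ell=\big\lfloor\tfrac{\alpha}{12}\log B\big\rfloor,\qquad K=\lfloor\sqrt k\rfloor .
\]
For large $C_0$ we have $\ell\ge20$ and $R\le2B^{\alpha/4}\rho n\le B\rho n$, so the moves
respect the gain. Also $R\le2\rho^{1-\alpha/4}n\le2n^{-\alpha/2}\le2k^{-\alpha/2}$. For large
$C_0$ this gives $R\le1/8$ and $88R\le k^{-\alpha/4}$. Finally $3/K\le k^{-1/3}$ and
$\ell/4-1\ge\ell/5$. Hence
\begin{equation}\label{eq:zeta}
\zeta\le5k^{-\alpha\ell/15}.
\end{equation}

\paragraph{Step 3: Splitting.}
Let $\mc E$ be the event that all $k$ noises have norm at most $2\rho n$.

\begin{lemma}[From worst-case pairs to smoothed pairs]\label{lem:transfer}
Let $\mc G^+$ and $\mc G^-$ be zero-mean mixtures with at most $\sqrt k$ components in total
and with all covariances between $I/4$ and $I/2$. In either model there are two adversaries
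with gain $B$ and weights at least $1/(100k)$ whose outputs $\wt{\mc G}^+$ and
$\wt{\mc G}^-$, for the same noise, satisfy the following on $\mc E$.
\begin{enumerate}
\item Both are valid, and their total variation distance is at most
$\eta:=\|p_{\mc G^+}-p_{\mc G^-}\|_1+2\zeta$.
\item Each component $(\pi_a,\theta_a)$ of $\mc G^\pm$ has its own component in
$\wt{\mc G}^\pm$, with weight at least $0.98\,\pi_a$ and with parameter equal to $\theta_a$
plus a single noise.
\end{enumerate}
\end{lemma}

\begin{proof}
The two adversaries differ only in their weights. For each component $(\pi_a,\theta_a)$ of
$\mc G^+$ or $\mc G^-$, they create a copy of $\mc T$ whose vertices all start at $\theta_a$.
Parents are perturbed before their children, and the moves are those of
Lemma~\ref{lem:imitate}. A move of norm above $B\rho n$ is replaced by $0$, which never
happens on $\mc E$. This uses at most $k$ components. The remaining ones start at $(0,I/4)$
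and are not moved. On $\mc E$ every component ends within $1/8$ of its start, so the
mixtures are valid.

Give vertex $w$ of copy $a$ the coefficient $\pi_ac_w$ if $a$ belongs to $\mc G^+$, and
$-\pi_ac_w$ if it belongs to $\mc G^-$. Give the remaining components the coefficient $0$.
Call these numbers $z_1,\dots,z_k$. They do not depend on the noise, and on $\mc E$
\[
\Big\|\sum_iz_i\,p_{\wt\theta_i}\Big\|_1\le\eta .
\]
Let $z_i^\pm=\max\{\pm z_i,0\}$ and $Z_\pm=\sum_iz_i^\pm$. The bounds on $c_w$ give
$0.999\le Z_\pm\le1.005$, and integrating the last display gives $|Z_+-Z_-|\le\eta$. Use the
weights
\[
\omega_i^\pm=0.99\,\frac{z_i^\pm}{Z_\pm}+\frac{0.01}{k}.
\]
The $L^1$ distance between the two densities is at most
$0.99\,(\eta+|Z_+-Z_-|)/Z_+\le2\eta$, which proves the first claim. The root of copy $a$ is
not moved. In the mixture of its own sign it has weight at least
$0.99\cdot0.999\,\pi_a/1.005\ge0.98\,\pi_a$, which proves the second.
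\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that on $\mc E$ no output is acceptable for both $\wt{\mc G}^+$ and $\wt{\mc G}^-$.
For each noise in $\mc E$, the two laws of the sample are within total variation distance
$N\eta$. So the two conditional failure probabilities sum to at least $1-N\eta$. By
\eqref{eq:noise} we get $2/3\ge1-N\eta-ke^{-n^2/4}$, and thus
\begin{equation}\label{eq:lecam}
N\ge\frac1{4\eta}.
\end{equation}

(a) Let $\mc G^+$ be the single Gaussian $(0,I/4)$, and let $\mc G^-$ consist of two copies of
it with weights $1/2$. Then $\eta=2\zeta$. The largest weight of $\wt{\mc G}^+$ is at least
$0.98$. Two weights of $\wt{\mc G}^-$ are at least $0.49$, so its largest weight is at most
$0.51$. No estimate has accuracy $1/5$ for both. By \eqref{eq:zeta} and \eqref{eq:lecam},
$N\ge k^{\alpha\ell/15}/40\ge k^{c\log B}$.

(b) For $j=0,\dots,q$, take the covariance $I/4+\frac{j}{100q}e_1e_1^\top$ with weight
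$2^{1-q}\binom qj$. Put the even $j$ in $\mc G^+$ and the odd $j$ in $\mc G^-$. Up to sign,
$p_{\mc G^+}-p_{\mc G^-}$ is $2^{1-q}$ times a finite difference of order $q$, which is an
average of derivatives of order $q$. By Lemma~\ref{lem:deriv},
\[
\|p_{\mc G^+}-p_{\mc G^-}\|_1\le2^{1-q}\,q!\,\Big(\frac{44}{100q}\Big)^q\le2^{1-q}.
\]
Let $\phi(\mu,\Sigma)$ be the distance from $\Sigma_{1,1}$ to the set
$\{\frac14+\frac j{100q}:j\text{ even}\}$, capped at $\frac1{100q}$. This function is
$1$-Lipschitz, and adding a noise does not change it. By Lemma~\ref{lem:transfer}, its mean
is at most $\frac{0.02}{100q}$ under the mixing measure of $\wt{\mc G}^+$ and at least
$\frac{0.98}{100q}$ under that of $\wt{\mc G}^-$. So their $W_1$ distance exceeds
$2/(250q)$. Now apply \eqref{eq:lecam} with $\eta\le2^{1-q}+2\zeta$.
\end{proof}

\begin{remark}\label{rem:weak}
Part (a) needs very little from the model.
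\begin{enumerate}
\item The moves are linear in the noise. So the same bound holds for a non-adaptive
adversary whose Gaussian noise is suitably correlated across the components.
\item The proof works for any noise that has norm at most $2\rho n$ with high probability. If
only the means are perturbed, all components stay spherical, so the bound holds for
spherical mixtures too.
\item Since $|b_w|\le2^{-\ell d/2}$ for a word of length $d$, the tree for $K=4^L$ has at most
$L$ levels. So for $L\le\frac14\log k$, an adversary that places the components in only $L$
batches already forces $B^{\Omega(L)}$ samples.
\end{enumerate}
\end{remark}

\section{Algorithm Outline for the Matching Upper Bound}
\label{sec:alg}
\setcounter{step}{0}

The algorithm uses the moments of order at most $10$. It makes no use of the noise in the
means, so one analysis covers both models. Write the moment generating function as
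\[
F(x)=\sum_{i=1}^k\omega_ie^{f_i(x)},\qquad
f_i(x)=x^\top\wt\mu^{(i)}+\tfrac12x^\top\wt\Sigma^{(i)}x .
\]
Let $E_1,\dots,E_4$ be spanned by four disjoint blocks of $m_1=\lfloor n/4\rfloor$
coordinates. The algorithm picks independent, uniformly random subspaces $H_a\subset E_a$ of
dimension $m_0=\lfloor\sqrt n\rfloor$. Let $\mc H=H_1\oplus\dots\oplus H_4$ and $h=4m_0$. We
use orthonormal coordinates $x_1,\dots,x_h$ on $\mc H$ and put $x_0=1$. Define three matrices
by listing their columns:
\[
\Phi=\big([e^{f_i}]_{\mc H,6}\big)_{i\in[k]},\qquad
\Psi=\big([x_be^{f_i}]_{\mc H,5}\big)_{0\le b\le h,\ i\in[k]},\qquad
\Gamma_W=\big([e^{f_i}]_{W,4}\big)_{i\in[k]} .
\]

\begin{step}
Decorrelation: find a subspace $W$ of codimension $k(h+1)$ that is uncorrelated with $\mc H$
in every component.
\end{step}

\begin{step}
Span Finding: obtain the column span of $\Phi$ from the mixed moments of $\mc H$ and $W$.
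\end{step}

\begin{step}
Diagonalization: differentiate the functions in this span. This produces commuting matrices
whose eigenvectors give the columns of $\Phi$.
\end{step}

\begin{step}
Extension: recover the weights and the parameters outside $\mc H$ from linear systems.
\end{step}

Step 1 follows Step 1(a) of \citet{GHK15}. Step 3 is a simultaneous diagonalization in the
manner of \citet{LRA93}, and the use of derivatives to split a span into its components
appears in \citet{GKS20}. What matters here is that no step needs the covariance matrices to
be linearly independent. The following condition takes the place of that requirement.

\begin{condition}[Deterministic condition for the algorithm]\label{cond}
For some $\sigma\in(0,1]$ we have $\sigma_{\min}(\Psi)\ge\sigma$, and
$\sigma_{\min}(\Gamma_W)\ge\sigma$ for every subspace $W\subset\R^n$ of codimension at most
$k(h+1)$.
\end{condition}

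\begin{lemma}[Correctness]\label{lem:correct}
In the setting of Theorem~\ref{thm:upper}, outside an event of probability
$e^{-\Omega(\sqrt n)}$, a valid mixture satisfies Condition~\ref{cond} with
$\sigma=\rho^2k^{-O(\log B)}$.
\end{lemma}

The usual proof of such a bound conditions on all columns but one. That fails here, because
later components can reveal the noise of earlier ones. We show instead that in every set of
components, \emph{most} singular values are large (Appendix~\ref{app:regular}). It follows
that in a near-dependency among the fourth moments, the sorted coefficients must fall by a
factor $\poly(B)$ whenever the index doubles. This can happen only $\log k$ times
(Appendix~\ref{app:condition}).

\begin{lemma}[Stability]\label{lem:stable}
Suppose the mixture is valid and satisfies Condition~\ref{cond}, and put
$\Lambda=n/(\sigma\omega_o)$. There is an absolute constant $C$ such that, given the moment
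tensors of order at most $10$ with Frobenius error $\eta\le\Lambda^{-C}$, the four steps
achieve accuracy $\Lambda^{C}\eta$ with probability $1-O(1/n)$.
\end{lemma}

The steps are spelled out, and this lemma is proved, in Appendix~\ref{app:stability}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In a valid mixture every monomial of degree at most $10$ in the coordinates has variance
$O(1)$. By Markov's inequality, $O(n^{11}/\eta^2)$ samples give Frobenius error $\eta$ with
probability $1-1/n$. Take $\eta=\epsilon\Lambda^{-C}$ and apply Lemmas~\ref{lem:correct}
and~\ref{lem:stable}. Once the moments are computed, the algorithm performs only standard
linear algebra on matrices of size $\poly(n)$, to precision $\poly(\eta)$.
\end{proof}

\section{Conclusion}

Fresh noise in every component does not by itself make Gaussian mixtures easy to learn, in
any dimension. The noise must also not be amplified by the components that come later. An
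adversary that amplifies it by a factor $B$ can force $k^{\Omega(\log B)}$ samples, and up to
the constant in the exponent and a fixed polynomial factor it can do no more.

Our lower bound uses unequal weights. We do not know whether it holds when the weights are
known to be equal. It is also open what happens for $\rho=n^{-1-o(1)}$, where there is little
room to amplify the noise before a component changes noticeably.

\appendix

\section{Derivatives of the Gaussian Density}
\label{app:deriv}

We use Gaussian hypercontractivity \citep[Chapters 9 and 11]{OD14}: a real polynomial $f$ of
degree at most $2$ in Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for
$q\ge2$. The same holds for complex $f$, because
$\|f\|_{L^q}^2\le\|\mathrm{Re}f\|_{L^q}^2+\|\mathrm{Im}f\|_{L^q}^2$.

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
An affine change of variables preserves $L^1$ norms and takes $\theta$ to $(0,I)$. It takes
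$h$ to a direction $(v,V)$ of norm at most $8\|h\|$. Let $p$ be the standard Gaussian density
and $f(z)=v^\top z+\frac12z^\top Vz$. Taking Fourier transforms shows that the derivative in
question is $f(-\nabla)^jp$.

Write $f^j=\sum_\kappa a_\kappa z^\kappa$. We have $(-\nabla)^\kappa p=\mathrm{He}_\kappa\,p$,
where the Hermite polynomials $\mathrm{He}_\kappa$ are orthogonal under $p$ with squared norms
$\kappa!$. The monomials $z^\kappa$ of a standard complex Gaussian vector $z$ have the same
inner products. By Cauchy--Schwarz and hypercontractivity,
\[
\|f(-\nabla)^jp\|_1\le\Big(\sum_\kappa a_\kappa^2\,\kappa!\Big)^{1/2}
=\big(\E|f(z)|^{2j}\big)^{1/2}\le(2j)^j\big(\E|f(z)|^2\big)^{j/2}.
\]
Finally, $\E|f(z)|^2=\|v\|^2+\frac12\|V\|_F^2\le(8\|h\|)^2$, while $j^j\le e^jj!$ and
$16e<44$.
\end{proof}

\section{Smoothed Analysis: Most Singular Values Are Large}
\label{app:regular}

Put $A=40B$ and $\gamma=\lceil2eC_2A\rceil^{-64}$, where $C_2$ is the absolute constant of
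Lemma~\ref{lem:volume}. It is essential that $A$ and $\gamma$ depend on $B$ alone.

\begin{definition}[Regular pair]\label{def:regular}
A pair $(V,V')$ of $m$-dimensional subspaces is \emph{regular} if the following holds for
every nonempty $T\subset[k]$, all $\lambda_1,\dots,\lambda_k\ge0$, and all subspaces
$W\subset V$ and $W'\subset V'$ of codimension at most $m/400$. There are a vector $x\in W$
with $\|x\|\le1$ and an orthogonal projection $\Pi$ onto a subspace of $W'$ such that the
vectors $y_i=\Pi\wt\Sigma^{(i)}x/(\rho\sqrt m)$ satisfy:
\begin{enumerate}
\item[(i)] fewer than $|T|/8$ of the singular values of the matrix $(y_i)_{i\in T}$ are below
$\gamma$;
\item[(ii)] $\sum_i\lambda_i\|y_i\|^2\le2A^2\sum_i\lambda_i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
With probability $1-e^{-\Omega(\sqrt n)}$, the four pairs $(E_1,E_2)$, $(E_3,E_4)$,
$(H_1,H_2)$ and $(H_3,H_4)$ are regular.
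\end{lemma}

The starting parameters are far larger than the noise, so a direct net argument would make
$\gamma$ depend on $\rho$. We avoid this by counting sign patterns.

\begin{theorem}[{\citealp{War68}; in this form, \citealp[Theorem 6.2.1]{Mat02}}]
\label{thm:warren}
If $L\ge D\ge2$, then $L$ real polynomials of degree at most $d$ in $D$ variables take at most
$(50dL/D)^D$ sign patterns in $\{-,0,+\}^L$.
\end{theorem}

\begin{lemma}\label{lem:volume}
Let $\varphi:\R^D\to\R^M$ be a polynomial map of degree at most $5$, where $2\le D\le M$. Let
$A\ge1$ and let $1/\gamma$ be a positive integer. The points of norm at most $A\sqrt M$ that
lie within $\gamma\sqrt M$ of some value of $\varphi$ form a set of volume at most
$(C_2A)^M\gamma^{M-D}$, for an absolute constant $C_2$.
\end{lemma}

\begin{proof}
A ball of radius $r\sqrt M$ has volume at most $(5r)^M$. The relevant values of $\varphi$ have
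norm at most $2A\sqrt M$, so they lie in at most $(15A)^M$ unit lattice cubes. Cut one such
cube into half-open cells of side $\gamma$. The cell that contains $\varphi(u)$ is determined
by the signs of $M(1+1/\gamma)\le2M/\gamma$ polynomials in $u$. By Theorem~\ref{thm:warren},
$\varphi$ meets at most $(500M/(\gamma D))^D\le(500e)^M\gamma^{-D}$ of the cells. The points
within $\gamma\sqrt M$ of one cell have volume at most $(10\gamma)^M$. Multiply the three
bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Fix one of the pairs $(V,V')$, of dimension $m$, together with orthonormal bases. For large
$C_1$ we have $m\ge4k$. Let $X_i$ and $X_i+\rho Z_i$ be the $m\times m$ matrices of
$\prj_{V'}\Sigma^{(i)}$ and $\prj_{V'}\wt\Sigma^{(i)}$ restricted to $V$. Since $V$ and $V'$
lie in different coordinate blocks, overwriting the diagonals does not affect $Z_i$.

\medskip\noindent\emph{1. The matrices $Z_i$ are not too large.}
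We claim that $\|Z_i\|_F\le Am$ for all $i$, with probability $1-e^{-\Omega(\sqrt n)}$. For
the two pairs of dimension $m_1$, \eqref{eq:noise} gives
$\|Z_i\|_F\le(B+2)n\le10Bm_1$.

Now let $P$ project $\R^{m_1}$ onto a uniformly random subspace of dimension $m_0$, and let
$v$ be a unit vector. The product of $\|Pv\|^2$ with an independent $\chi^2_{m_1}$ variable is
distributed as $\chi^2_{m_0}$. So Jensen's inequality gives
$\E\exp(m_1\|Pv\|^2/4)\le2^{m_0/2}$. By convexity, the same bound holds with
$\|PZ\|_F^2/\|Z\|_F^2$ in place of $\|Pv\|^2$, for any fixed matrix $Z\neq0$. Hence this ratio
exceeds $4m_0/m_1$ with probability at most $e^{-m_0/2}$. The subspaces $H_a$ are independent
of the mixture. Projecting on both sides therefore gives $\|Z_i\|_F\le40Bm_0$ for the two
pairs of dimension $m_0$.

\medskip\noindent\emph{2. Every subfamily has bounded density.}
Condition on $V$ and $V'$. Given everything that happens before $\xi_i$ is drawn, $Z_i$ is a
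fixed matrix plus a standard Gaussian matrix, so its density is at most $1$. By successive
conditioning, $(Z_i)_{i\in T}$ falls in a box with probability at most the volume of the box.
Covering by boxes extends this bound to all measurable sets.

\medskip\noindent\emph{3. Candidates for $x$ and $\Pi$.}
Given $W$ and $W'$, let $P$ and $Q$ be the projections onto them. For $j\in[m]$, let $L_j$ be
the span of the $k$ vectors $QX_iPe_j$. Candidate $j$ consists of $x=Pe_j$ and
$\Pi_j=Q-\prj_{L_j}$. This choice removes the starting parameters:
\[
y_i=\Pi_jZ_iPe_j/\sqrt m .
\]
When $\|Z_i\|_F\le Am$, the average of $\|y_i\|^2$ over $j$ is at most $A^2$. So at most $m/2$
candidates violate (ii). It remains to show that, for all $T$, $W$ and $W'$, fewer than $m/2$
candidates violate (i).

\medskip\noindent\emph{4. Counting parameters.}
Fix $T$, and put $t=|T|$, $d=\lceil t/8\rceil$, $r=\lfloor m/400\rfloor$ and $M=tm^2$. Suppose
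that for some $W$ and $W'$, a set $J$ of at least $m/2$ candidates violates (i). For $j\in J$,
let $N_j$ be the $m\times t$ matrix formed by the $j$-th columns of the matrices $QZ_iP$,
$i\in T$. There is a $t\times d$ matrix $O_j$ with orthonormal columns such that
$\|\Pi_jN_jO_j\|_F^2\le\gamma^2md$. Replace each $N_j$ by
\[
N_j^*=N_j-\Pi_jN_jO_jO_j^\top .
\]
This changes the matrices $QZ_iP$ into matrices $Z_i^*$, by a total Frobenius distance of at
most $\gamma\sqrt M$. The columns of $N_j^*O_j$ lie in $L_j$. Since $O_j$ has $d$ linearly
independent rows, some $d$ columns of $N_j^*$ are linear combinations of its other columns
and of the $k$ vectors spanning $L_j$. Call these columns \emph{dependent}.

Thus $(Z_i)_{i\in T}$ is within $\gamma\sqrt M$ of the point
$\big(Z_i^*+(Z_i-QZ_iP)\big)_{i\in T}$. Fix the positions of the dependent columns, for which
there are at most $2^{tm}\le2^M$ choices. Then this point is a value of a fixed polynomial map
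of degree at most $5$ in the following variables:
\begin{itemize}
\item $2rm$ variables to write each of $P$ and $Q$ as $I-UU^\top$ with $U\in\R^{m\times r}$;
\item $4rm$ variables for each matrix $Z_i-QZ_iP$, which has rank at most $2r$;
\item the $M-|J|dm$ entries of the $Z_i^*$ outside the dependent columns;
\item at most $2k$ coefficients for each of the $|J|d$ dependent columns.
\end{itemize}
The number of variables is at most
\[
M-|J|d(m-2k)+6trm\le M-\frac M{32}+\frac{6M}{400}\le M-\frac M{64}.
\]
By part 2 and Lemma~\ref{lem:volume}, the probability that such a set $J$ exists while all
$\|Z_i\|_F\le Am$ is at most $(2C_2A\gamma^{1/64})^M\le e^{-tm^2}$. The sum over all nonempty
$T$ is at most $(1+e^{-m^2})^k-1=e^{-\Omega(n)}$.
\end{proof}

\section{From Regular Pairs to the Deterministic Condition}
\label{app:condition}

The fourth derivative of $\exp(\frac12x^\top\wt\Sigma^{(i)}x)$ at the origin is the form
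\[
\mc I_i(w_1,w_2,w_3,w_4)=\langle w_1,w_2\rangle_i\langle w_3,w_4\rangle_i
+\langle w_1,w_3\rangle_i\langle w_2,w_4\rangle_i
+\langle w_1,w_4\rangle_i\langle w_2,w_3\rangle_i ,
\]
where $\langle w,w'\rangle_i=w^\top\wt\Sigma^{(i)}w'$. Put
\[
\beta=\log(16A^2/\gamma^2)=O(\log B),\qquad
\sigma_0=\tfrac14\rho^2\gamma^2k^{-\beta}=\rho^2k^{-O(\log B)}.
\]
The proof of the next lemma uses a robust form of Sylvester's rank inequality, as in
uniqueness arguments for tensors \citep{Kru77}. It applies the inequality at a scale where the
coefficients drop sharply. A similar choice of scale appears in the hierarchical nets of
\citet{BEGSSV}.

\begin{lemma}\label{lem:doubling}
Let $(V_1,V_2)$ and $(V_3,V_4)$ be regular pairs of dimension $m$, and let $W_a\subset V_a$
have codimension at most $m/400-k$. For every $c\in\R^k$ there are vectors $w_a\in W_a$ of
norm at most $1$ with
\[
\Big|\sum_ic_i\,\mc I_i(w_1,w_2,w_3,w_4)\Big|\ge\sigma_0\|c\|_\infty .
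\]
\end{lemma}

\begin{proof}
Relabel so that $|c_1|\ge\dots\ge|c_k|$. Let $s$ maximize $s^\beta|c_s|$, and put
$t=\min\{2s,k\}$ and $T=[t]$. Since $|c_i|\le(s/i)^\beta|c_s|$ for all $i$, and $\beta\ge2$,
\begin{equation}\label{eq:profile}
|c_s|\ge k^{-\beta}\|c\|_\infty,\qquad\sum_{i>t}|c_i|\le2^{1-\beta}s|c_s| .
\end{equation}
Let $\lambda_i=|c_i|$ for $i>t$ and $\lambda_i=0$ otherwise. Apply
Definition~\ref{def:regular} to $W_1$ and $W_2$ to get a vector $w_1$, a projection $\Pi$ and
vectors $y_i$. Next, shrink $W_3$ and $W_4$ so that they are orthogonal to the $k$ vectors
$\wt\Sigma^{(i)}w_1$. Apply the definition to them to get $w_3$, $\Pi'$ and $y_i'$.

Let $w_2$ and $w_4$ lie in the ranges of $\Pi$ and $\Pi'$. Then the last two terms of each
$\mc I_i$ vanish, and
\[
\sum_ic_i\,\mc I_i(w_1,w_2,w_3,w_4)=\rho^2m\;w_2^\top Gw_4,\qquad
G=\sum_ic_i\,y_i\,y_i'^\top .
\]
Split $G=G_{\rm head}+G_{\rm tail}$ according to whether $i\le t$.

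The head equals $Y\diag(c_1,\dots,c_t)Y'^\top$, with $Y=(y_i)_{i\in T}$ and
$Y'=(y_i')_{i\in T}$. If at most $e$ singular values of $Y$ are below $\gamma$, the min-max
principle gives $\sigma_{j-e}(YX)\ge\gamma\,\sigma_j(X)$ for every matrix $X$ and every $j>e$.
Apply this on both sides, using (i). It shows that $G_{\rm head}$ has at least
$s-t/4\ge s/2$ singular values of size at least $\gamma^2|c_s|$. So
$\|G_{\rm head}\|_*\ge\frac12\gamma^2s|c_s|$.

For the tail, Cauchy--Schwarz, (ii) and \eqref{eq:profile} give
\[
\|G_{\rm tail}\|_*\le\sum_{i>t}|c_i|\,\|y_i\|\,\|y_i'\|
\le2A^2\cdot2^{1-\beta}s|c_s|=\tfrac14\gamma^2s|c_s| .
\]
Therefore $m\|G\|\ge\|G\|_*\ge\frac14\gamma^2k^{-\beta}\|c\|_\infty$. Take $w_2$ and $w_4$ to be
top singular vectors of $G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Assume that the mixture is valid and that the four pairs in Lemma~\ref{lem:regular} are
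regular. For large $C_1$ we have $4k\le m_0/400$ and $k(h+3)\le m_1/400$. These inequalities
justify the two uses of Lemma~\ref{lem:doubling} below.

Let $W$ have codimension at most $k(h+1)$, and let $G=\sum_ic_ie^{f_i}$. Let $W_a$ consist of
the vectors in $W\cap E_a$ that are orthogonal to all the means. In these directions the
fourth derivative of $G$ is $\sum_ic_i\mc I_i$. So
$\|\Gamma_Wc\|\ge\sigma_0\|c\|_\infty\ge\sigma_0\|c\|/\sqrt k$.

For $\Psi$, let $G(x)=\sum_i(c_i+v_i^\top x)e^{f_i(x)}$ with $v_i\in\mc H$, and put
$g=\|[G]_{\mc H,5}\|$. Fix a unit vector $z\in\mc H$. If $x$ is orthogonal to the $3k$ vectors
$\wt\mu^{(i)}$, $v_i$ and $\wt\Sigma^{(i)}z$, then
\[
G(sz+x)=\sum_i(c_i+s\,v_i^\top z)\,e^{f_i(sz)}\exp\big(\tfrac12x^\top\wt\Sigma^{(i)}x\big).
\]
Let $W_a$ be the set of such $x$ in $H_a$. Differentiate four times in $x$, and either not at
all or once in $s$. Lemma~\ref{lem:doubling} then gives, for every $i$,
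\[
|c_i|\le g/\sigma_0,\qquad\big|(v_i+c_i\wt\mu^{(i)})^\top z\big|\le g/\sigma_0 .
\]
Since $z$ was arbitrary and $\|\wt\mu^{(i)}\|\le1$, we get $\|v_i\|\le2g/\sigma_0$. So
Condition~\ref{cond} holds with $\sigma=\sigma_0/\sqrt{5k}$.
\end{proof}

\section{The Steps of the Algorithm and Their Stability}
\label{app:stability}

This section proves Lemma~\ref{lem:stable}. Hats denote quantities computed from the
approximate moments. We write $X\approx Y$ when $\|X-Y\|\le\Lambda^{O(1)}\eta$, with an
absolute exponent. The number of stages is bounded, so for large $C$ all such errors are
small enough for the perturbation bounds we invoke. Validity implies that the moment tensors
of each component, of order at most $10$, have norm $n^{O(1)}$. Also
$\sigma_{\min}(\Phi)\ge\sigma$, since deleting rows of $\Phi$ gives $k$ of the columns of
$\Psi$.

We use two standard facts \citep{SS90}.
\begin{itemize}
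\item[(P1)] Let $X$ have rank $k$, and let $\|\wh X-X\|\le\sigma_k(X)/2$. Then the matrix of
the top $k$ left singular vectors of $\wh X$ is within $O(\|\wh X-X\|/\sigma_k(X))$ of some
orthonormal basis of the column span of $X$.
\item[(P2)] Let $X$ have full column rank, and let $\|\wh X-X\|\le\sigma_{\min}(X)/2$. Then
$\|\wh X^\dag-X^\dag\|=O(\|\wh X-X\|/\sigma_{\min}(X)^2)$.
\end{itemize}

\paragraph{Step 1: Decorrelation.}
Define a linear map $\mc Q$ on $\R^n$ by $\mc Qy=[\partial_yF]_{\mc H,5}$. Since
$\partial_yf_i=y^\top\wt\mu^{(i)}+x^\top\wt\Sigma^{(i)}y$,
\begin{equation}\label{eq:Q}
\mc Qy=\Psi\,c(y),\qquad
c(y)=\Big(\omega_i\,y^\top\wt\mu^{(i)},\ \omega_i\,\prj_{\mc H}\wt\Sigma^{(i)}y\Big)_{i\in[k]} .
\end{equation}
So $\mc Q$ has rank at most $k(h+1)$. Let $W$ be the orthogonal complement of the top
$k(h+1)$ right singular vectors of $\wh{\mc Q}$. For a unit vector $y\in W$, Weyl's inequality
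gives $\|\mc Qy\|\le2\|\wh{\mc Q}-\mc Q\|$. As $\sigma_{\min}(\Psi)\ge\sigma$, it follows that
$\prj_{\mc H}\wt\Sigma^{(i)}y\approx0$ for every $i$.

\paragraph{Step 2: Span Finding.}
Let $\mc K$ be the matrix of mixed derivatives of $F(x+y)$ at the origin, of order at most $6$
in $x\in\mc H$ and at most $4$ in $y\in W$. We have
\[
e^{f_i(x+y)}=e^{f_i(x)}\,e^{f_i(y)}\exp\big(x^\top\wt\Sigma^{(i)}y\big).
\]
By Step 1, $\wh{\mc K}\approx\mc K\approx\Phi\,\diag(\omega)\,\Gamma_W^\top$. The last matrix
has rank $k$, and its $k$-th singular value is at least $\omega_o\sigma^2$. Here we use that
Condition~\ref{cond} covers every $W$, including one chosen from the samples. Let $\wh U$
consist of the top $k$ left singular vectors of $\wh{\mc K}$. By (P1), $\wh U\approx U$ for an
orthonormal basis $U$ of the column span of $\Phi$. Write $\Phi=US$. Both $\|S\|$ and
$\|S^{-1}\|$ are at most $\Lambda^{O(1)}$.

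\paragraph{Step 3: Diagonalization.}
Consider the row vector of functions $g=(e^{f_1},\dots,e^{f_k})S^{-1}$ on $\mc H$. It satisfies
$[g]_{\mc H,6}=U$. For $1\le a\le h$ and $0\le b\le h$, define diagonal matrices $L_{ab}$ by
$\partial_af_i=\sum_b(L_{ab})_{ii}\,x_b$ on $\mc H$. Their $i$-th entries list the mean and
covariance of component $i$ on $\mc H$. Differentiating $g$ gives
\begin{equation}\label{eq:ode}
[\partial_ag]_{\mc H,5}=\sum_{b=0}^h[x_bg]_{\mc H,5}\;\Xi_{ab},\qquad
\Xi_{ab}=SL_{ab}S^{-1}.
\end{equation}
The brackets in \eqref{eq:ode} are fixed linear functions of $U$. For each $a$ this is a linear
system in the unknowns $\Xi_{ab}$. Its matrix is $\Psi(I_{h+1}\otimes S^{-1})$, whose smallest
singular value is at least $\sigma/\|S\|$. We solve it by least squares, with $\wh U$ in place
of $U$. By (P2), $\wh\Xi_{ab}\approx\Xi_{ab}$.

Draw independent standard Gaussians $r_{ab}$, and put $\wh\Xi=\sum r_{ab}\wh\Xi_{ab}$ and
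$L=\sum r_{ab}L_{ab}$. Two columns of $\Phi$ are at distance at least $\sigma$, and each column
is an $n^{O(1)}$-Lipschitz function of the parameters of its component on $\mc H$. So for
$i\ne j$, the Gaussian variable $L_{ii}-L_{jj}$ has standard deviation at least
$\sigma n^{-O(1)}$. With probability $1-O(1/n)$, all these gaps are at least
$\Lambda^{-O(1)}$ and all $|r_{ab}|\le n$.

On this event $S^{-1}\wh\Xi S\approx L$. The Gershgorin discs of $S^{-1}\wh\Xi S$ are disjoint,
so each contains exactly one eigenvalue, which is real. Let $v$ be a unit eigenvector for the
eigenvalue $\lambda$ in disc $i$. Then $(L-\lambda I)v\approx0$, so $v\approx\pm e_i$. The
corresponding eigenvector of $\wh\Xi$ is $Sv$, and $\wh USv\approx\pm\Phi e_i$. The entry of
order zero in $\Phi e_i$ equals $1$. We therefore multiply each eigenvector of $\wh\Xi$ by
$\wh U$ and rescale it to make that entry $1$. Up to the order of the columns, this gives
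$\wh\Phi\approx\Phi$.

\paragraph{Step 4: Extension.}
The matrix $\Psi$ is a fixed linear function of $\Phi$, so we also have $\wh\Psi\approx\Psi$.
We now solve three kinds of linear systems. The system $\Phi\omega=[F]_{\mc H,6}$ gives the
weights. For each standard basis vector $y$, system \eqref{eq:Q} gives $y^\top\wt\mu^{(i)}$ and
$\prj_{\mc H}\wt\Sigma^{(i)}y$. This determines the means, and also the affine functions
$\partial_yf_i$ on $\mc H$. Finally, for standard basis vectors $y$ and $y'$,
\[
[\partial_y\partial_{y'}F]_{\mc H,6}
-\sum_i\omega_i\big[(\partial_yf_i)(\partial_{y'}f_i)e^{f_i}\big]_{\mc H,6}
=\sum_i\omega_i\,\big(y^\top\wt\Sigma^{(i)}y'\big)\,\Phi e_i .
\]
The left side is now known, so this system gives every entry of every covariance matrix,
including the diagonal ones. Each system has matrix $\Phi$ or $\Psi$, and we divide only by
the weights. By (P2), all the estimates have error $\Lambda^{O(1)}\eta$. This proves
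Lemma~\ref{lem:stable}. \qed

\begin{thebibliography}{99}

\bibitem[Anari et~al.(2018)]{ADMPSV18}
N.~Anari, C.~Daskalakis, W.~Maass, C.~H. Papadimitriou, A.~Saberi, and S.~Vempala.
Smoothed analysis of discrete tensor decomposition and assemblies of neurons.
In \emph{NeurIPS}, 2018. arXiv:1810.11896.

\bibitem[Anderson et~al.(2014)]{ABGRV14}
J.~Anderson, M.~Belkin, N.~Goyal, L.~Rademacher, and J.~Voss.
The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures.
In \emph{COLT}, 2014. arXiv:1311.2891.

\bibitem[Bafna et~al.(2022)]{BHKX22}
M.~Bafna, J.-T. Hsieh, P.~K. Kothari, and J.~Xu.
Polynomial-time power-sum decomposition of polynomials.
In \emph{FOCS}, 2022. arXiv:2208.00122.

\bibitem[Belkin and Sinha(2010)]{BS10}
M.~Belkin and K.~Sinha. Polynomial learning of distribution families. In \emph{FOCS}, 2010.

\bibitem[Bhaskara et~al.(2014)]{BCMV14}
A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan.
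Smoothed analysis of tensor decompositions. In \emph{STOC}, 2014. arXiv:1311.3651.

\bibitem[Bhaskara et~al.(2024)]{BEGSSV}
A.~Bhaskara, E.~Evert, A.~Guo, T.~Sinha, V.~Srinivas, and A.~Vijayaraghavan.
New tools for smoothed analysis: least singular value bounds for random matrices with
dependent entries. arXiv:2405.01517, corrected version.

\bibitem[Chen et~al.(2016)]{CGZ16}
X.~Chen, A.~Guntuboyina, and Y.~Zhang. On Bayes risk lower bounds.
\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1410.0503.

\bibitem[Garg et~al.(2020)]{GKS20}
A.~Garg, N.~Kayal, and C.~Saha.
Learning sums of powers of low-degree polynomials in the non-degenerate case.
In \emph{FOCS}, 2020.

\bibitem[Ge et~al.(2015)]{GHK15}
R.~Ge, Q.~Huang, and S.~M. Kakade. Learning mixtures of Gaussians in high dimensions.
In \emph{STOC}, 2015. arXiv:1503.00424.

\bibitem[Haghtalab et~al.(2021)]{HRS21}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries.
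In \emph{FOCS}, 2021. arXiv:2102.08446.

\bibitem[Hsu and Kakade(2013)]{HK13}
D.~Hsu and S.~M. Kakade.
Learning mixtures of spherical Gaussians: moment methods and spectral decompositions.
In \emph{ITCS}, 2013.

\bibitem[Kruskal(1977)]{Kru77}
J.~B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with
application to arithmetic complexity and statistics.
\emph{Linear Algebra and its Applications}, 18:95--138, 1977.

\bibitem[Leurgans et~al.(1993)]{LRA93}
S.~E. Leurgans, R.~T. Ross, and R.~B. Abel. A decomposition for three-way arrays.
\emph{SIAM Journal on Matrix Analysis and Applications}, 14:1064--1083, 1993.

\bibitem[Matou\v{s}ek(2002)]{Mat02}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Moitra and Valiant(2010)]{MV10}
A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians.
In \emph{FOCS}, 2010. arXiv:1004.4223.

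\bibitem[O'Donnell(2014)]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Regev and Vijayaraghavan(2017)]{RV17}
O.~Regev and A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians.
In \emph{FOCS}, 2017. arXiv:1710.11592.

\bibitem[Richardson and Gaunt(1927)]{RG27}
L.~F. Richardson and J.~A. Gaunt. The deferred approach to the limit.
\emph{Philosophical Transactions of the Royal Society A}, 226:299--361, 1927.

\bibitem[Spielman and Teng(2004)]{ST04}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm
usually takes polynomial time. \emph{Journal of the ACM}, 51:385--463, 2004.

\bibitem[Stewart and Sun(1990)]{SS90}
G.~W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.

\bibitem[Warren(1968)]{War68}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds.
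\emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\end{thebibliography}
\end{document}
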